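# THE ORTHORES METHOD FOR POSITIVE DEFINITE MATRICES WITH AN ARBITRARILY LARGE NON-SYMMETRIC PART

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

The method Orthores($m$) of Young and Jea [12] solves a real linear system

$$Ax=b$$

by making each residual orthogonal to the $m$ residuals before it. For $m=1$ it is the steepest descent (SD) method. For $m\ge2$ and symmetric positive definite $A$, it is the conjugate gradient (CG) method. Shin, Kim and Song [10] recall Elman's remark [5] that a convergence proof for Orthores($m$) was lacking. They give convergence conditions for the SD method and for a version of the CG method, both requiring a small non-symmetric part.

In this paper, we ask for which $m$ this smallness can be dropped altogether, so that only the condition number $\kappa$ of the symmetric part is restricted. We obtain the following answer, in exact arithmetic.

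*Let $m\ge1$ and $\kappa_0>1$. Orthores($m$) converges from every initial guess, for all real positive definite matrices of all orders with $\kappa<\kappa_0$, if and only if $m=2$ and $\kappa_0\le4$.*

Thus keeping two residuals gives a guarantee that is lost when more are kept. For $m=2$ and fixed $\kappa<4$, the number of steps per digit grows at most linearly with the relative size of the non-symmetric part. In all the other cases we find a matrix for which the residuals grow geometrically. We do not estimate the order of these matrices, and we do not decide the case $m=2$, $\kappa=4$.

The closest earlier result is that of Concus and Golub [2] and Widlund [11]. When $\kappa=1$, the three-term recurrence makes all residuals orthogonal, and it converges for any non-symmetric part. Diab, Frommer and Kahl [3] study flexible short recurrences for the case where the symmetric part is inverted only approximately. Orthores($m$) is a form of Saad's incomplete orthogonalization method [9], which Jia [8] analyzed in terms of the linear independence of the computed basis. We assume nothing about that basis. The minimizing method Orthomin($m$) converges for every positive definite matrix [4], but the bound in [4] on the number of steps is quadratic in the non-symmetric part.

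Our divergence proofs use three borrowed tools: reduction to a slow manifold [6], the Rashevskii–Chow theorem [1], and the reconstruction of periodic Jacobi matrices [7].

We write $(x,y)=x^ty$ and use the Euclidean norm. Put

$$A_S=(A+A^t)/2,\qquad A_N=(A-A^t)/2 .$$

Let $\lambda_1>0$ and $\lambda_n$ be the extreme eigenvalues of $A_S$, so that $\kappa=\lambda_n/\lambda_1$. Orthores($m$) is defined by $r^0=b-Ax^0$ and

$$\sigma_{jk}=\frac{(r^j,Ar^k)}{(r^j,r^j)},\qquad \alpha_k=\Big(\sum_j\sigma_{jk}\Big)^{-1},$$

$$x^{k+1}=\alpha_k\Big(r^k+\sum_j\sigma_{jk}x^j\Big),\qquad r^{k+1}=\alpha_k\Big(\sum_j\sigma_{jk}r^j-Ar^k\Big),$$

where $\max(0,k-m+1)\le j\le k$. It stops if $r^k=0$, and it breaks down if $\sum_j\sigma_{jk}=0$.

With the same range of $j$, define unit vectors by $v_0=r^0/\|r^0\|$ and

$$h_{k+1,k}v_{k+1}=Av_k-\sum_jh_{jk}v_j,\qquad h_{jk}=(v_j,Av_k). \tag{1.1}$$

The sign of $h_{k+1,k}$ may be chosen freely. Any $m+1$ consecutive vectors are orthonormal. Define numbers by $y_0=1$ and

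$$s_k=\sum_jh_{jk}y_j,\qquad h_{k+1,k}y_{k+1}=-s_k . \tag{1.2}$$

**LEMMA 1.1.** *Until the method stops or breaks down,*

$$r^k=\|r^0\|\,v_k/y_k .$$

*Step $k$ breaks down if and only if $s_k=0$. If $s_k\ne0$ and $h_{k+1,k}=0$, then $r^{k+1}=0$.*

*Proof.* If the formula holds up to $k$, then $\sigma_{jk}=h_{jk}y_j/y_k$. Hence $\alpha_k=y_k/s_k$ and $r^{k+1}=-\|r^0\|h_{k+1,k}v_{k+1}/s_k$. ∎

The number 4 comes from the next lemma.

**LEMMA 1.2.** *Let $v_0,\dots,v_k$ be unit vectors with $(v_i,v_j)=0$ for $1\le|i-j|\le2$. For any real $y_0,\dots,y_k$,*

$$\sum_{|i-j|\le1}y_iy_j(v_i,Av_j)\ \ge\ \frac{4\lambda_1-\lambda_n}{3}\sum_jy_j^2 .$$

*Proof.* Put $z_j=y_jv_j$ for $0\le j\le k$, and $z_j=0$ for all other integers $j$. Let

$$P=A_S-\lambda_1I,\qquad |z|_P^2=(z,Pz),\qquad g_d=\sum_j(z_j,Pz_{j+d}).$$

The terms containing $A_N$ cancel, so the left side is $\lambda_1\sum y_j^2+g_0+2g_1$. Expanding the squares shows that

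$$9(g_0+2g_1)=\sum_j\Big(|z_{j-1}+2z_j+z_{j+1}|_P^2+3|z_j+z_{j+1}|_P^2-|z_{j-1}-z_j+z_{j+1}|_P^2\Big).$$

The first two terms are non-negative. By orthogonality,

$$\sum_j|z_{j-1}-z_j+z_{j+1}|_P^2\le3(\lambda_n-\lambda_1)\sum_jy_j^2 .$$

Thus $g_0+2g_1\ge-\frac13(\lambda_n-\lambda_1)\sum y_j^2$. ∎

## 2. Convergence proof

We leave aside the trivial case where $A$ is a multiple of $I$.

**THEOREM 2.1.** *Let $\kappa<4$, let $A_N$ be arbitrary, and put*

$$\eta=\frac{(4\lambda_1-\lambda_n)/3}{\|A_N\|+(\lambda_n-\lambda_1)/2},\qquad \rho=\eta+\sqrt{1+\eta^2}.$$

*Then Orthores(2) never breaks down, and*

$$\|r^{k+1}\|\le\eta^{-1}\rho^{-\lfloor k/2\rfloor}\|r^0\| .$$

*Proof.* Suppose that $r^k\ne0$ has been reached, and let $S_k=y_0^2+\dots+y_k^2$. By (1.2), the left side in Lemma 1.2 equals $s_ky_k$. Hence

$$s_ky_k\ge\tfrac13(4\lambda_1-\lambda_n)S_k>0, \tag{2.1}$$

and there is no breakdown. If $h_{k+1,k}=0$, then $r^{k+1}=0$. Otherwise, since $v_{k+1}\perp v_k$,

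$$|h_{k+1,k}|\le\big\|A-\tfrac12(\lambda_1+\lambda_n)I\big\|\le\|A_N\|+\tfrac12(\lambda_n-\lambda_1).$$

So (1.2) and (2.1) give

$$y_k^2y_{k+1}^2\ge\eta^2S_k^2 . \tag{2.2}$$

For $k\ge1$, (2.2) and the arithmetic-geometric mean inequality yield

$$\eta^2\le S_{k-1}S_{k+1}\Big(\frac1{S_{k-1}}-\frac1{S_k}\Big)\Big(\frac1{S_k}-\frac1{S_{k+1}}\Big)\le\frac{(S_{k+1}-S_{k-1})^2}{4S_{k-1}S_{k+1}} .$$

Therefore $S_{k+1}\ge\rho^2S_{k-1}$, and $S_k\ge\rho^{2\lfloor k/2\rfloor}$. Since $y_k^2\le S_k$, (2.2) also gives $y_{k+1}^2\ge\eta^2S_k$. Now apply Lemma 1.1. ∎

The linear dependence of $1/\log\rho$ on $\|A_N\|/\lambda_1$ is the best possible for a polynomial method. Indeed, let $\kappa=1$. By Bernstein's inequality, a polynomial of degree $k$ with value 1 at the origin has modulus at least $\rho^{-k}$ somewhere on the segment joining $\lambda_1\pm i\|A_N\|$.

Theorem 2.1 also applies to $Q^{-1/2}AQ^{-1/2}$, with $Q$ symmetric positive definite. So, with the coefficients of Orthores(2), the preconditioner $A_S$ of [2, 11] may be replaced by any $Q$ for which the extreme eigenvalues of $Q^{-1}A_S$ have ratio less than 4.

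## 3. Divergence proofs

For $m=1$ and $A=\begin{pmatrix}1&-2\\2&1\end{pmatrix}$, we have $\kappa=1$ and $\|r^{k+1}\|=2\|r^k\|$. The remaining cases are covered by the following theorem.

**THEOREM 3.1.** *Let $m=2$ and $\kappa_0>4$, or let $m\ge3$ and $\kappa_0>1$. There is a real positive definite matrix $A$ with $\kappa<\kappa_0$ such that, for almost every $r^0$ in a non-empty open set, Orthores($m$) never breaks down and $\|r^k\|$ grows at least geometrically.*

In an invariant subspace of dimension $m+1$, the vectors (1.1) are periodic up to sign. Some periodic sequences give divergence, but the method cannot start on them. We take $A$ to be a direct sum of many blocks, chosen so that the vectors drift slowly from a legitimate start to such a sequence.

Let $q=m+1$, and number the rows and columns of a real $q\times q$ matrix $M$ from $0$ to $m$. Form $M(z)$ by multiplying the entry $(0,m)$ by $z$, and the entries $(j,k)$ with $j\ge k+2$ by $z^{-1}$. Then

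$$\Delta(\mu,z):=\det(\mu I-M(z))=\chi(\mu)-B(z-1)-\sum_{i=1}^{m-1}C_i(\mu)(z^{-i}-1), \tag{3.1}$$

where $\chi$ is the characteristic polynomial of $M$, the $C_i$ are polynomials, and

$$B=M_{0m}M_{10}M_{21}\cdots M_{m,m-1}.$$

For $B\neq0$, consider the recurrence

$$\mu\psi_k=\sum_{j=k-m+1}^{k+1}M_{jk}\psi_j, \tag{3.2}$$

with the indices of $M$ taken modulo $q$. Its transfer matrix sends $\psi=(\psi_0,\dots,\psi_m)$ to $\psi^+=(\psi_q,\dots,\psi_{q+m})$. We call the eigenvalues of this matrix the *multipliers at $\mu$*. They are the roots of $z^m\Delta(\mu,z)$, because the equations for $m\le k\le2m$ read $\psi^+L_1+\psi L_0=0$, where

$$zL_1+L_0=(\mu I-M(z))\operatorname{diag}(z,\dots,z,1).$$

We call $M$ *stable* if its eigenvalues $\mu_j$ are distinct and

$$\sum_ii\,|C_i(\mu_j)|<|B|\quad\text{for every }j .$$

Dividing (3.1) by $z-1$ shows that 1 is then a simple multiplier at $\mu_j$, and that the others lie in the open unit disc. Let $\Pi_j$ be the spectral projections of $M$, and put

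$$\omega_j(M)=B-\sum_iiC_i(\mu_j),\qquad\theta_j=\frac{\omega_j(M)}{\chi'(\mu_j)},\qquad\Theta(M)=\sum_j\theta_j\Pi_j .$$

The matrix $\Theta(M)$ is real and invertible. By (3.1), $\theta_j$ is the derivative at $z=1$ of the $j$-th eigenvalue of $M(z)$. Hence

$$\Pi_jM'(1)\Pi_j=\theta_j\Pi_j. \tag{3.3}$$

Let $U$ be a connected set of stable matrices which is open in one real similarity class. Let $A_0$ be a direct sum of $p$ matrices from $U$, and let $A_1$ commute with $A_0$. A *frame* is a $pq\times q$ matrix $F$ with $F^tF=I$. Put

$$\mathcal F=\{\text{frames }F:\ A_0F=FM\text{ for some }M\in U\}.$$

The range of such an $F$ is determined by one eigenline for each $\mu_j$, with conjugate lines for conjugate eigenvalues. So $\mathcal F$ is a manifold of dimension $q(p-1)+q(q-1)/2$.

Let $\Phi_\gamma$ send $(v_0,\dots,v_m)$ to $(v_q,\dots,v_{q+m})$ by (1.1), for $A=A_0+\gamma A_1$. We give $h_{k+1,k}$ the sign of $M_{k+1,k}$, which is constant on $U$. The map is smooth near $\mathcal F$ for small $\gamma$, and $\Phi_0$ fixes $\mathcal F$ pointwise, with $h_{jk}=M_{jk}$.

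**LEMMA 3.2.** *At each $F\in\mathcal F$, the derivative $D\Phi_0$ has the eigenvalue 1 with algebraic multiplicity $\dim\mathcal F$, and its other eigenvalues lie in the open unit disc. The spectral projection of $\partial_\gamma\Phi_\gamma(F)|_{\gamma=0}$ on the tangent space of $\mathcal F$ is*

$$V(F)=(I-FF^t)A_1F\,\Theta(M)^{-1}.$$

*Proof.* Let $W$ be the range of $F$. The variations of $F$ inside $W$ form a space of dimension $q(q-1)/2$ and are fixed by $D\Phi_0$. Modulo $W$, variations obey (3.2), with $\mu$ replaced by the operator that $A_0$ induces on $\mathbf R^{pq}/W$. This operator is diagonalizable and has each $\mu_j$ as an eigenvalue $p-1$ times. Stability now gives the first claim.

Let $V$ be the stated spectral projection. There are frames $F+\gamma Q+O(\gamma^2)$ that $\Phi_\gamma$ sends to $F+\gamma(Q+V)+O(\gamma^2)$. The new $j$-th column is orthogonal to the old $l$-th column for $l>j$, so $(F^tV)_{lj}=0$ for $l>j$. Since $F^tV$ is skew-symmetric, $F^tV=0$.

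Write $\equiv$ for equality of columns modulo $W$. Since $V$ is tangent to $\mathcal F$, we have $A_0V\equiv VM$. The terms of order $\gamma$ in (1.1) then give

$$A_0Q-QM+A_1F\equiv VM'(1).$$

Multiply on the right by $\Pi_j$, and on the left by the spectral projection of $A_0$ for $\mu_j$. The terms in $Q$ cancel, and (3.3) gives $A_1F\Pi_j\equiv\theta_jV\Pi_j$. Thus $V\Theta(M)\equiv A_1F$, which together with $F^tV=0$ proves the formula. ∎

The next lemma is a discrete form of the usual reduction to a slow manifold. We include a proof because we need it on an infinite time interval.

**LEMMA 3.3.** *Let $\mathcal F_*\subset\mathcal F$ consist of the frames whose range is the last block, and let this block be invariant under $A_1$. Suppose that a solution $F(\tau)\in\mathcal F$ of $\dot F=V(F)$ tends to $F_*\in\mathcal F_*$. Suppose also that the eigenvalues of $DV(F_*)$ transverse to $\mathcal F_*$ have negative real parts. Fix a neighborhood of $F_*$. For small $\gamma>0$, every orbit of $\Phi_\gamma$ starting at $F(0)+O(\gamma)$ is defined for all time and eventually stays in that neighborhood.*

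*Proof.* Near the compact closure of the solution, use coordinates $(f,d)$, with $f\in\mathcal F$ and $d$ in the contracting subspace of $D\Phi_0(f)$. Choose smoothly varying norms on these subspaces in which $D\Phi_0$ is a contraction. Let $e$ be the distance from $f$ to $\mathcal F_*$.

The points of $\mathcal F_*$ are fixed by $\Phi_\gamma$. So Taylor's formula gives, with constants $\lambda<1$ and $c$,

$$|d_{k+1}|\le\lambda|d_k|+c\gamma e_k, \tag{3.4}$$

$$f_{k+1}=f_k+\gamma V(f_k)+O(\gamma^2e_k+\gamma|d_k|+|d_k|^2).$$

Hence $d_k=O(\gamma)$, and $f_k$ follows Euler's scheme with local error $O(\gamma^2)$. For small $\gamma$, it comes as close to $F_*$ as we wish, at some time $k_0$.

Near $F_*$, measure $e$ in a norm adapted to $DV(F_*)$. Then, for some $c'>0$ and a possibly larger $c$,

$$e_{k+1}\le(1-c'\gamma)e_k+c\gamma|d_k|,\qquad|f_{k+1}-f_k|\le c\gamma(e_k+|d_k|).$$

Sum the first inequality and (3.4) from $k_0$ on, as long as the orbit stays near $F_*$. For small $\gamma$ we get

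$$\gamma\sum_k(e_k+|d_k|)=O(e_{k_0}+\gamma).$$

Thus the total displacement after time $k_0$ is arbitrarily small, and the orbit cannot leave. ∎

We now show that the drift can be steered by adding blocks.

**LEMMA 3.4.** *Suppose that $U$ contains an upper Hessenberg matrix $G$, and that*

$$\operatorname{Re}\big(\omega_j(M)/\omega_j(\tilde M)\big)>0 \tag{3.5}$$

*for all $j$ and all $M,\tilde M\in U$. Let $U'\subset U$ be open and non-empty. Then $A_0$, $A_1$ and $F(\tau)$ can be chosen to satisfy the hypotheses of Lemma 3.3, with $F(0)^tA_0F(0)$ upper Hessenberg and $F_*^tA_0F_*\in U'$.*

*Proof.* **Step 1: equations of fixed size.** Consider finite lists of pairs $(P_l,D_l)$, where $P_lGP_l^{-1}\in U$ and $D_l$ is a real polynomial in $G$. Put

$$A_0=\bigoplus_lP_lGP_l^{-1},\qquad A_1=\bigoplus_lP_lD_lP_l^{-1}.$$

We seek $F$ with blocks $F_l=Z_lY$, where $Z_l=P_le^{D_l\xi}$ and $\xi$ is a real polynomial in $G$. Then $M=Y^{-1}GY$. The matrix $\Sigma(Y)=Y\Theta(M)^{-1}Y^{-1}$ is also a polynomial in $G$. Substitution shows that $\dot F=V(F)$ if

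$$\dot\xi=\Sigma(Y),\qquad\dot Y=-YY^t\Big(\sum_lZ_l^tZ_lD_l\Big)\Sigma(Y)Y. \tag{3.6}$$

Take $\xi(0)=0$. Let $Y(0)$ be the upper triangular matrix with positive diagonal for which $F^tF=I$. This identity is preserved, and $M(0)$ is upper Hessenberg.

Call $M_1$ *attained* if, for some list and some $\tau_1>0$, the matrix $M(\tau)$ stays in $U$ on $[0,\tau_1]$ and $M(\tau_1)=M_1$. The single pair $(I,0)$ attains $G$.

**Step 2: adding a block.** Let $M_1$ be attained by a solution $(\xi^o,Y^o)$, with values $(\xi_1,Y_1)$ at $\tau_1$. Put $D=\Sigma(Y_1)^{-1}$, and choose $R$ with $RM_1R^{-1}\in U$. For large $g$, append the pair

$$\big(RY_1^{-1}e^{-gD\xi_1},\ gD\big).$$

The new block of $A_0$ is $RM_1R^{-1}$, and the new $Z$ is $RY_1^{-1}e^{gD(\xi-\xi_1)}$.

Let $u=g(\tau-\tau_1)$. By (3.5), the eigenvalues of $D\dot\xi^o$ have real parts at least some $a>0$ on $[0,\tau_1]$. So, as long as $u\le0$ and $g\|\xi-\xi^o\|\le1$, the new term in (3.6) is $O(ge^{2au})$. The value $Y(0)$ changes by $O(e^{-2ag\tau_1})$. Gronwall's inequality, followed by integration of the equation for $\xi$, gives

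$$\|Y-Y^o\|+g\|\xi-\xi^o\|=O(e^{2au}), \tag{3.7}$$

uniformly in $g$. By continuation, (3.7) holds for all $u\le u_0$, with $u_0<0$ independent of $g$.

Put $X=Y_1^{-1}Y$ and $\zeta=gY_1^{-1}D(\xi-\xi_1)Y_1$, so that $M=X^{-1}M_1X$. In the variable $u$, the old terms in (3.6) are $O(1/g)$. As $g\to\infty$, the system becomes

$$\zeta'=\Lambda(X),\qquad X'=-XX^te^{\zeta^t}R^tRe^{\zeta}\Lambda(X)X, \tag{3.8}$$

where $\Lambda(X)=\Theta(M_1)X\Theta(M)^{-1}X^{-1}$. Note that $\Lambda(X)=I$ when $X$ is scalar. By (3.7), every subsequential limit solves (3.8) and satisfies

$$X\to I,\qquad\zeta-uI\to0\qquad(u\to-\infty). \tag{3.9}$$

There is only one such solution. Indeed, let $\delta(u)$ be the supremum on $(-\infty,u]$ of the distance between two of them. Integrating the equation for $X$ and then that for $\zeta$ gives $\delta(u)\le ce^{2u}\delta(u)$, so $\delta$ vanishes for very negative $u$. Hence, as $g\to\infty$, we have convergence on every compact $u$-interval on which this solution exists with $M\in U$.

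**Step 3: the attained matrices are dense.** Let $E$ be symmetric, and let $M_1$ range over a compact subset of $U$. Fix $\eta>0$ so small that

$$R=\sqrt{2\epsilon}\,(I+\eta E)^{1/2}$$

is allowed in Step 2. This condition does not depend on $\epsilon>0$.

For small $\epsilon$, integration of (3.8) from $-\infty$ shows that $X-I$ and $\zeta-uI$ are $O(\epsilon e^{2u})$ for $u\le0$. Therefore $X'=-e^{2u}R^tR+O(\epsilon^2e^{4u})$. At $u=0$ we get $X=I-\epsilon(I+\eta E)+O(\epsilon^2)$ and

$$M=M_1+\epsilon\eta(EM_1-M_1E)+O(\epsilon^2). \tag{3.10}$$

The constants are uniform, since (3.8) does not involve the old list. Taking $g$ large, we see that if $M_1$ is attained, then so is a matrix of the form (3.10).

Formula (3.10) is an Euler step for $\dot M=EM-ME$. So the closure of the attained set is invariant along the integral curves of these fields in $U$. The symmetric matrices generate the Lie algebra of all real matrices. Hence these fields and their brackets span every tangent space of $U$.

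The Rashevskii–Chow theorem [1, Chapter 5] states that, under this spanning condition, any two points of a connected manifold are joined by finitely many integral curves of the fields and their negatives. Thus the attained matrices are dense in $U$.

**Step 4: stopping the drift.** Take an attained $M_1\in U'$, and append a last block, numbered $p$, with $R=I$. The solution of (3.8) and (3.9) is

$$X=(1+e^{2u})^{-1/2}I,\qquad\zeta=uI.$$

Along it, $M=M_1$ and $F_p=e^uX\to I$. Choose $u$ large and then $g$ large. At that time $M$ is as near to $M_1$, and the blocks $F_l$ with $l<p$ are as small, as we wish.

Put $\Gamma_l=Y^{-1}(D_l-gD)\Sigma(Y)Y$ for $l<p$, and $\Gamma_p=0$. Since $\sum F_l^tF_l=I$, the equation $\dot F=V(F)$ reads

$$\dot F_l=F_l\Gamma_l-F_l\sum_{i<p}F_i^tF_i\Gamma_i .$$

For large $g$ and $M$ near $M_1$, each $\Gamma_l/g$ with $l<p$ is near $-I$. So the old blocks decay at a rate at least $g/2$, and the total further displacement of $F$ is at most a constant times their present size. Hence $M=F^tA_0F$ stays near $M_1$, and $F$ tends to a point $F_*\in\mathcal F_*$ with $F_*^tA_0F_*\in U'$.

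The transverse linearization at $F_*$ is $\dot F_l=F_l\Gamma_l$, $l<p$. Its eigenvalues have negative real parts. ∎

**LEMMA 3.5.** *The conclusion of Theorem 3.1 holds if there is a continuous path of stable matrices, all with the same eigenvalues, such that*

(a) *the first matrix is upper Hessenberg;*

(b) *any two matrices on the path satisfy (3.5);*

(c) *the multipliers of the last matrix at $\mu=0$ lie in the open unit disc;*

(d) *the eigenvalues of all the symmetric parts lie in one interval $[\lambda_-,\lambda_+]$, with $\lambda_->0$ and $\lambda_+<\kappa_0\lambda_-$.*

*Proof.* Let $U$ be a small connected neighborhood of the path in its similarity class. Then stability, (b) and (d) hold on $U$, with a slightly larger interval. Let $U'$ be the subset where (c) holds. Apply Lemma 3.4, and take $A=A_0+\gamma A_1$ with small $\gamma>0$. By (d), $A$ is positive definite and $\kappa<\kappa_0$.

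Let $r^0$ lie in the ball of radius $\gamma$ about the first column of $F(0)$. Since $M(0)$ is Hessenberg with non-zero subdiagonal, (1.1) gives $(v_0,\dots,v_m)=F(0)+O(\gamma)$.

By Lemma 3.3, the process never terminates, and its coefficients eventually stay as near as we wish to the entries of a matrix in $U'$. So the transfer matrices of (1.2) eventually stay near one matrix of spectral radius less than 1. They are then uniform contractions in a common norm, and $y_k\to0$ geometrically.

All this remains true for $A+\epsilon I$ with small $\epsilon$, because the shift does not change the $v_k$. Each $y_k$ is a polynomial of exact degree $k$ in $\epsilon$. Choose $\epsilon$ so that no $y_k$ vanishes at the center of the ball. Each $y_k$ is real analytic in $r^0$, so for almost every $r^0$ in the ball no $y_k$ vanishes. Lemma 1.1 completes the proof. ∎

For odd $m$ we need one more lemma, proved by the standard reconstruction of a periodic Jacobi matrix [7].

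**LEMMA 3.6.** *Let $m\ge3$ be odd. There are continuous functions $a_0,\dots,a_{m-1}>0$ and $\beta$ of $t\in[0,1]$, with $\beta(0)=0$ and $\beta(t)>0$ for $t>0$, having the following property. The skew-symmetric matrix $N$ whose only entries below the diagonal are*

$$N_{k+1,k}=a_k,\qquad N_{m0}=\beta$$

*has distinct eigenvalues independent of $t$. Moreover, $N(-1)$ is singular at $t=1$.*

*Proof.* Let $d=(m-1)/2$ and $D=\operatorname{diag}(i^k)$. Then $N=-iDJD^{-1}$, where $J$ is real symmetric, with zero diagonal, off-diagonal entries $a_k$ and corner entries $(-1)^d\beta$.

Let $f(x)=\prod_{j=-d}^d(x-j)$. Since $|f'(j)|=(d+j)!\,(d-j)!\ge|f'(0)|$, we may put

$$\rho_j=\sqrt{1-tf'(0)/f'(j)},\qquad a_{m-1}^2=\sum_j(1+\rho_j)^2 .$$

For the leading $m\times m$ part of $J$, take the Jacobi matrix with eigenvalues $j=-d,\dots,d$ whose unit eigenvectors have last entries $(1+\rho_j)/a_{m-1}$. It depends continuously on $t$, and its diagonal is zero because $\rho_{-j}=\rho_j$. The product of the first and last entries of its $j$-th eigenvector is $a_0\cdots a_{m-2}/f'(j)$.

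Put $\beta=t|f'(0)|/(a_0\cdots a_{m-1})$. In this eigenbasis, $J$ is $\operatorname{diag}(j)$ bordered by the entries

$$(1+\rho_j)+(1-\rho_j)=2 .$$

So its eigenvalues are distinct and independent of $t$. If the sign of $\beta$ is reversed, the border entries become $2\rho_j$. At $t=1$ we have $\rho_0=0$, and this matrix is singular. ∎

*Proof of Theorem 3.1.* We construct the path required by Lemma 3.5.

**The case $m=2$.** Fix $s$ with $3<s<\kappa_0-1$. For a unit vector $u\in\mathbf R^3$ with positive entries, define

$$Mx=x+s(u,x)u+u\times x .$$

The eigenvalues are $1+s$ and $1\pm i$, and those of the symmetric part are $1,1,1+s$. Taking products over the cyclic permutations of the indices,

$$B=\prod(su_0u_1+u_2),\qquad C_1=\prod(su_0u_1-u_2).$$

Thus $|C_1|<B$, which gives stability and (b).

Move $u$ from a point with $su_0u_2=u_1$, where $M$ is Hessenberg, to $(1,1,1)/\sqrt3$. There (3.2) at $\mu=0$ is

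$$\Big(\frac s3+\frac1{\sqrt3}\Big)\psi_{k+1}+\Big(1+\frac s3\Big)\psi_k+\Big(\frac s3-\frac1{\sqrt3}\Big)\psi_{k-1}=0 .$$

The last coefficient is smaller than the first in modulus, and $1+s/3<2s/3$. So both characteristic roots lie in the open unit disc, and (c) holds.

**Preparation for $m\ge3$.** Fix $0<w<1$ with $(1+w)/(1-w)<\kappa_0$, and let $T$ be large. We use paths of the form

$$M=I+TN+Q,$$

where $Q$ is bounded independently of $T$ and $\|Q_S\|\le w$. The matrix $N$ is skew-symmetric, with fixed distinct eigenvalues $\nu_j$. Its unit eigenvectors $\phi_j$ can be chosen with $k$-th entry in $i^k\mathbf R$. The eigenvalues of $M$ are

$$\mu_j=1+T\nu_j+\phi_j^*Q\phi_j+O(1/T).$$

Let $E_{jk}$ denote the matrix units. By the form of the eigenvectors, $E_{jk}-E_{kj}$ contributes nothing to $\phi^*Q\phi$ when $j-k$ is even. The same holds for $E_{jk}+E_{kj}$ when $j-k$ is odd. Consequently, $\phi_j^*Q\phi_j$ is constant on each path below.

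We make the eigenvalues exactly constant by adding to $M$ the real matrix $\sum_j(\mu_j^0-\mu_j)\Pi_j$, where the $\mu_j^0$ are the initial eigenvalues. This correction is continuous, vanishes at the start, and is $O(1/T)$. It changes $B$ and $C_i(\mu)$ by $O(T^{m-1})$ for $\mu=O(T)$. Condition (d) holds for large $T$. We write $\nu=(\mu-1)/T$.

**The case of even $m\ge4$.** Let $N$ be tridiagonal with $N_{k+1,k}=1$. For $0\le s\le m/2+1$, take

$$Q=wE_{0m}+s(L-L^t),\qquad L=E_{m-2,0}-E_{m-1,1}-E_{m0}.$$

At $s=0$ the matrix is Hessenberg.

Let $p_k$ be the characteristic polynomial of the leading $k\times k$ part of $N$. Then $p_0=1$, $p_1=\nu$ and $p_2=\nu^2+1$. Expand (3.1) in cycles. To first order in $Q$, an entry $Q_{jk}$ with $j-k\ge2$ even contributes $T^mQ_{jk}p_kp_{m-j}$ to $C_1$. The three contributions cancel, because $p_2-p_1^2-1=0$. Hence

$$B=T^m(w+s)+O(T^{m-1}),\qquad C_i(\mu)=O(T^{m-1}).$$

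This gives stability and (b).

Computing the determinant at $s=0$, we find $\chi(0)=-T^m(m/2+1+w)+O(T^{m-1})$. So at $s=m/2+1$,

$$T^{-m}\Delta(0,z)\to-(w+s)z\qquad(T\to\infty).$$

All multipliers at $0$ tend to zero, and (c) holds.

**The case of odd $m\ge3$.** Take $N$ from Lemma 3.6, and let

$$Q=-w(E_{0m}+E_{m0})+s(E_{20}-E_{02}).$$

Start with $s=0$ at the largest $t$ for which $T\beta=w$. There $M$ is Hessenberg. Increase $t$ to 1, and then increase $s$ to a value $s_1$, independent of $T$, which is fixed below. With $a=a_0\cdots a_{m-1}$, expansion in cycles gives

$$\begin{aligned}
B&=-T^ma(T\beta+w)+O(T^{m-1}),\\
C_1(\mu)&=-T^ma(T\beta-w)+sT^m\ell(\nu)+O(T^{m-1}),
\end{aligned} \tag{3.11}$$

and $C_i(\mu)=O(T^{m-1})$ for $i\ge2$.

Here $\ell$ is an odd real polynomial. Indeed, $N$ links only indices of opposite parity. So a term that is linear in $s$ has exactly one non-trivial cycle of odd length, and hence an odd number of fixed points.

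At the eigenvalues, $\nu=\nu_j+O(T^{-2})$ and $\ell(\nu_j)$ is purely imaginary. Also $T\beta\ge w$ throughout, and $\beta$ is a fixed positive number whenever $s>0$. Thus

$$|B|-|C_1(\mu_j)|=2waT^m+O(T^{m-1}),$$

which gives stability. Moreover,

$$-T^{-m}\omega_j=2wa+s\,\ell(\nu_j)+O(1/T).$$

Since $a$ is bounded away from zero and $0\le s\le s_1$, this gives (b).

It remains to verify (c). At $t=1$, the kernel of $N(-1)$ is described by

$$a_{k-1}x_{k-1}=a_kx_{k+1},$$

with indices modulo $q$ and $a_m=\beta$. It is non-trivial, and its dimension is even. So it is spanned by two unit vectors $e$ and $o$, supported and positive on the even and the odd indices respectively. On this kernel, $I+Q(-1)$ compresses to

$$\begin{pmatrix}1-2se_0e_2&we_0o_m\\ we_0o_m&1\end{pmatrix}.$$

Choose $s_1=1/(e_0e_2)$, so that the determinant of this matrix is negative. The product of the non-zero eigenvalues of $N(-1)$ is positive. Taking a Schur complement, we get

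$$\Delta(0,-1)=\det M(-1)=-(c+o(1))T^{m-1},\qquad c>0. \tag{3.12}$$

Since $\ell(-1/T)=O(1/T)$, equations (3.1), (3.11) and (3.12) give, coefficient by coefficient,

$$-\frac{z^m\Delta(0,z)}B=z^{m-1}\Big(z^2+(2+o(1))z+1-\frac{2w}{T\beta}\Big)+O(T^{-2}). \tag{3.13}$$

So $m-1$ multipliers tend to $0$, and two multipliers $z_1,z_2$ tend to $-1$. Coprime monic factors of a polynomial depend smoothly on its coefficients. Therefore

$$z_1z_2=1-\frac{2w}{T\beta}+O(T^{-2})<1 .$$

At $z=-1$ the left side of (3.13) is positive, by (3.12) and $B<0$. Since $m-1$ is even, it follows that $(1+z_1)(1+z_2)>0$.

Thus $z_1$ and $z_2$ are either complex conjugates, or real and on the same side of $-1$. In both cases, $z_1z_2<1$ places them in the open unit disc. This proves (c) and the theorem. ∎
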